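# Optimal Regret for KL-Regularized Reinforcement Learning with Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing the Kullback–Leibler (KL) divergence from a reference policy reduces the regret of reinforcement learning from order $\sqrt K$ to polylogarithmic in the number $K$ of episodes. The optimal dependence on the size of the problem has remained open. This paper treats episodic Markov decision processes with $S$ states, $A$ actions, horizon $H$, unknown stage-dependent transitions and penalty weight $1/\eta$. We prove two bounds.

- For every $\eta>0$ and every reference policy, expected regret $O(\eta H^3SA\ln K)$ is achievable, with no further logarithm, no lower-order term and no coverage assumption.
- Every algorithm has worst-case regret $\Omega(\eta H^3SA\ln(1+K/K_0))$, where $K_0=(1+\eta^2H^2)HSA$.

These determine the minimax regret up to universal constants once $K\ge K_0^{1.01}$. For small $\epsilon$, finding an $\epsilon$-optimal policy takes $\Theta(\eta H^3SA/\epsilon)$ episodes if $\eta H\ge\ln(HSA)$, and at most a logarithmic factor more otherwise. The best earlier online bound that we know of is $\tilde O(\eta H^5S^2A/\epsilon)$.

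## 1 Introduction

Consider an agent that acts for $H$ stages in an unknown Markov decision process (MDP) with $S$ states and $A$ actions. At stage $h$ it sees a state $s_h$, draws an action from a distribution $\nu_h$ of its choice, and receives a reward $R_h\in[0,1]$. Given a *reference policy* $\mu$ and a number $\eta>0$, the *KL-regularized value* of its policy $\pi$ is

$$J(\pi)=\mathbb E_\pi\sum_{h=1}^H\Big[R_h-\frac1\eta\,\mathrm{KL}\big(\nu_h\,\|\,\mu(\cdot|h,s_h)\big)\Big].\tag{1}$$

With uniform $\mu$, this is the objective of maximum-entropy reinforcement learning, up to a constant [5]. With a pretrained model as $\mu$, it is the standard objective for fine-tuning language models [12]. It is therefore natural to ask how much interaction is needed to maximize it.

Without the penalty, the minimax regret over $K$ episodes is of order $\sqrt{H^3SAK}$. Zhang et al. [20] removed the burn-in cost from the upper bound, and Zamir et al. [19] removed the logarithmic factors. With the penalty, faster rates are possible. Tiapkin et al. [16] found an $\epsilon$-optimal policy in $\tilde O(\eta\,\mathrm{poly}(S,A,H)/\epsilon)$ episodes, and later improved this to $\tilde O(\eta H^5S^2A/\epsilon)$ [17]. Zhao et al. [21] proved logarithmic regret with function approximation. Their bound multiplies an eluder dimension by a metric entropy, so it is at least quadratic in $SA$ for tabular problems. For multi-armed bandits, Ji et al. [8] proved a high-probability upper bound of $\tilde O(\eta A\ln^2K)$ and a lower bound of $\Omega(\eta A\ln K)$.

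Fast rates are also known for offline data [7]. A recent preprint of Liu [11] concerns sharp sample complexity under KL regularization. We were unable to consult its statements, and any overlap should be credited to it.

A count of parameters suggests the answer. Each of the $HSA$ transition laws affects the optimal policy through the mean of one variable of range $H$. The loss is locally $\eta$ times a squared error. One thus expects a loss of $\eta H^2\cdot HSA/k$ after $k$ episodes, and regret $\eta H^3SA\ln K$. The usual analyses miss this rate for two reasons. Confidence intervals cost logarithms, and the dependence between estimated transitions and estimated values costs a factor of $S$. Our contributions are the following.

- We give an algorithm with expected regret $O(\eta H^3SA\ln K)$ for all values of the parameters. It uses no confidence intervals, and its updates take $O(HK)$ arithmetic operations in total.
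- We prove a matching lower bound, including the factor $\ln K$.
- We determine the sample complexity up to universal constants when $\eta H\ge\ln(HSA)$.
- We obtain the corresponding rate for rewards paid only at the end of an episode, and close the logarithmic gap in the expected regret for bandits.

Several ingredients are known. The update is that of mirror descent value iteration [4, 18, 9], and optimistic mirror descent was studied in [2, 14]. Optimism through one fictitious observation appears in [15]. The array of independent transitions is due to Billingsley [1], and Han et al. [6] used it to transfer finite-sample guarantees from independent data to trajectories. Letting one part of the data fix the sample sizes for another part is the two-fold subsampling of [10]. Bounding selection bias by a KL divergence follows [13]. The lower bound combines the waiting state of [3] with a decomposition of a continuous prior in the spirit of [8].

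Section 2 fixes notation and describes the algorithm. Section 3 states the results, Section 4 outlines the proofs, and Section 5 treats two special cases. Complete proofs are in the appendices.

## 2 Preliminaries

A *position* is a pair $y=(h,s)$, and a *row* is a pair $x=(y,a)$. There are $N=HSA$ rows. Playing row $x$ produces a reward and a next position $(R,Y)\sim P_x$, independently of the past. The first position is drawn from a fixed distribution, and $\langle f\rangle$ is the mean of $f$ under it. The learner knows only $S,A,H,\eta$ and $\mu$.

A policy may let $\nu_h$ depend on the past of the episode and on private coins. It pays for $\nu_h$ as in (1); averaging out the coins could only lower the penalty. Let $J^*=\max_\pi J(\pi)$. The *regret* of an algorithm is the expected sum of $J^*-J(\pi)$ over the policies used in $K$ episodes. Let $\mathrm{Reg}^*(K)$ be its minimax value over MDPs and reference policies. Let $K^*(\epsilon)$ be the least number of episodes after which some algorithm returns, on every instance, an $\epsilon$-optimal policy with probability at least $3/4$.

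In the algorithm and the proofs, **all rewards are multiplied by $\eta$**. We put

$$\mathrm{gap}(\pi)=\eta(J^*-J(\pi)),\qquad \beta=\eta H,\qquad B=\max\{1,\beta\},\qquad B_h=\eta(H-h+1).$$

For Markov policies, $\mathrm{KL}_y(\pi\|\pi')$ is the divergence between their action laws at $y$. The expression $P_x[R+V(Y)]$ is an expectation with the function $V$ held fixed. The symbols $\lesssim$ and $\asymp$ hide universal constants.

The optimal policy is given by $V^*=0$ at stage $H+1$ and

$$Q^*(x)=P_x[R+V^*(Y)],\qquad V^*(y)=\ln\sum_a\mu(a|y)e^{Q^*(y,a)},\qquad \pi^*=\mu\, e^{Q^*-V^*}.$$

Indeed, $V^*(y)=\sum_a\nu(a)Q^*(y,a)-\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\nu\|\pi^*)$ for every $\nu\ll\mu(\cdot|y)$. Summing along a trajectory gives

$$\mathrm{gap}(\pi)=\mathbb E_\pi\sum_h\mathrm{KL}\big(\nu_h\|\pi^*(\cdot|y_h)\big).\tag{2}$$

Let $V^\mu\ge0$ be the expected return of $\mu$. By Jensen's inequality, $e^{V^*(y)}$ is at most the mean under $\mu$ of the exponential of the return from $y$. Hoeffding's lemma then gives

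$$0\le V^*-V^\mu\le\min\{\beta,\beta^2/8\}.\tag{3}$$

**Definition 1 (Plans).** A *plan* consists of a Markov policy $\pi$, a set $Z$ of positions, and integers $n(x)\ge0$. Along a trajectory it raises an *alarm of type 1* on arrival at a position in $Z$. It raises an *alarm of type 2*, with probability $1/(n(x)+1)$, just after the action of row $x$ is drawn. A plan defines two policies.

1. The *cautious policy* follows $\pi$ until the first alarm, and $\mu$ afterwards.
2. The *exploring policy* keeps following $\pi$ after the first alarm. From then on, before each action, it switches to $\mu$ for the rest of the episode with probability $\mathrm{KL}_y(\pi\|\mu)/(80B)$, where $y$ is the current position.

The algorithm has two settings.

| | Range | $\lambda$ | $\rho$ | Behavior policy |
|---|---|---|---|---|
| Case I | $\beta>1/14$ | $20B$ | $\sqrt{1+1/\lambda}$ | exploring |
| Case II | $\beta\le1/14$ | $0$ | $2$ | cautious |

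In both cases $\rho-1\asymp1/B$. The algorithm takes an integer $L\ge1$ and keeps a queue of observations for each row. Its first plan is $(\pi_1,Z_1,n_1)=(\mu,\emptyset,0)$. With $k_t=\lceil N\rho^{t-1}\rceil$, round $t$ runs as follows.

1. Play $k_t$ *counting episodes* with the behavior policy of plan $t$. Let $n_{t+1}(x)$ be the number of their visits to $x$, ignoring the first $L$ counting visits to $x$ in the whole run.
2. Play $2k_t$ *sampling episodes* with the same policy. Append each observed pair $(R,Y)$ to the queue of its row.
3. Remove the $n_{t+1}(x)$ oldest pairs $(R_{x,i},Y_{x,i})$ from each queue. If a queue is too short, *abort* and use $\mu$ from then on.
4. Set $\hat V=0$ at stage $H+1$. For $h=H,\dots,1$, compute

$$\hat Q(x)=\frac{B_h+\sum_{i\le n_{t+1}(x)}\big(R_{x,i}+\hat V(Y_{x,i})\big)}{n_{t+1}(x)+1},\qquad
\pi_{t+1}(a|y)=\Big(\mu(a|y)\,\pi_t(a|y)^\lambda\, e^{\hat Q(y,a)-W(y)}\Big)^{\frac1{1+\lambda}}.$$

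Here $W(y)$ is the number that normalizes $\pi_{t+1}(\cdot|y)$. Set $\hat V(y)=\max\{W(y),-4B\}$ and $Z_{t+1}=\{y:W(y)<-4B\}$.

## 3 Main results

We begin with the guarantees of the algorithm. Throughout, $C$ and $c$ are positive universal constants.

**Theorem 1.** For all $S,A,H\ge1$, $\eta>0$, $K\ge2$ and every reference policy, the algorithm with $L=\lceil\log_2K\rceil$ has regret at most
$$C\,\eta H^3SA\ln K.$$

The bound does not depend on how well $\mu$ covers the optimal policy. A variant of the analysis gives the sample complexity, with no logarithm of $1/\epsilon$.

**Theorem 2.** For all $S,A,H\ge1$ and $\eta,\epsilon>0$,
$$K^*(\epsilon)\le C\,\frac{\eta H^3SA}{\epsilon}\Big(1+\frac{\ln(HSA)}{1+\eta H}\Big).$$

The next theorem gives the converse. It holds already for the uniform reference policy.

**Theorem 3.** Let $S,H\ge4$, $A\ge2$, $\eta>0$ and $K_0=(1+\eta^2H^2)HSA$. Then
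$$\mathrm{Reg}^*(K)\ge c\,\eta H^3SA\ln\Big(1+\frac K{K_0}\Big).$$
If $\epsilon\le c\min\{1/\eta,\eta H^2\}$, then also $K^*(\epsilon)\ge c\,\eta H^3SA/\epsilon$.

Combining the three theorems gives the exact orders.

**Corollary 1.** Let $S,H\ge4$ and $A\ge2$. For every $\eta>0$ and $K\ge K_0^{1.01}$,
$$\mathrm{Reg}^*(K)\asymp\eta H^3SA\ln K.$$
If $\eta H\ge\ln(HSA)$ and $\epsilon\le c/\eta$, then $K^*(\epsilon)\asymp\eta H^3SA/\epsilon$.

We close the section by listing what is and is not settled.

- For $K\ge K_0^{1.01}$, the regret is known up to constants at every $\eta$.
- For $K_0\le K<K_0^{1.01}$, the regret bounds differ by at most a factor $O(\ln K)$.
- For $K<K_0$, we do not claim a matching upper bound. When $\eta H\ge1$, this is the range where the fast rate is no better than $\sqrt{H^3SAK}$.
- For $\eta H<\ln(HSA)$, the sample complexity bounds differ by at most a factor $O(\ln(HSA))$.

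All guarantees are in expectation or at constant confidence. We do not study high-confidence versions.

## 4 Sketch of the proof

### 4.1 Proof of Theorems 1 and 2

Attach to each row $x$ an infinite sequence of independent draws from $P_x$. Let the $j$th visit to $x$ in a sampling episode reveal the $j$th entry, and let the counting episodes use separate randomness. This reproduces the law of the interaction [1].

The *ideal run* omits the sampling episodes and reads the next $n_{t+1}(x)$ entries of each sequence directly. It never aborts. The number of entries it reads is determined by the counting episodes and the entries read in earlier rounds. Given these, the new entries are independent with laws $P_x$.

**Lemma 1.** The algorithm forms the same plans as the ideal run until it aborts. It aborts with probability at most $N2^{-L}$.

From now on we study the ideal run. Let $b_t(x)$ be the probability that the behavior policy of plan $t$ visits $x$, and let $\Gamma_t$ be the gap of that policy. Define
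$$u_t=\sum_x\frac{b_t(x)}{n_{t+1}(x)+1}.$$
This measures how thinly the new sample covers the current policy. Since unused observations stay in the queues, the margin $L$ is paid once for the whole run.

**Lemma 2.** For all weights $w_t\ge0$,
$$\sum_{t\le T}w_t\,\mathbb Eu_t\le\sum_{t\le T}w_t\rho^{1-t}+L\max_{t\le T}w_t\rho^{1-t}.$$

Both upper bounds follow from these lemmas and the next theorem.

**Theorem 4.** For $w_t=\rho^{t-1}$, and also for $w_t=\rho^{2(t-1)}$,
$$\sum_{t\le T}w_t\,\mathbb E\Gamma_{t+1}\lesssim\beta^2\Big(1+\frac1B\sum_{t\le T}w_t\,\mathbb Eu_t\Big).$$

In Case I we bound $\mathbb E\langle\hat V\rangle$ from both sides. The fictitious observation $B_h$ makes $\hat Q$ optimistic in expectation, and this suffices for the mirror descent inequality against $\pi^*$. In the other direction, $\langle\hat V\rangle$ is the value of the new plan up to its first alarm, plus noise and optimism. Both excess terms are charged to the alarm probability and the movement of the policy.

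The rule for switching to $\mu$ serves two purposes. It limits the expected penalty after an alarm to $80B$. It also lets the learner continue far enough that old alarms contribute only a small fraction of the new ones.

In Case II the penalty is so strong that the gap contracts without a proximal term.

### 4.2 Proof of Theorem 3

We embed order $HSA$ pairs of actions in one MDP. Each pair has an unknown bias, which decides between two absorbing states whose returns differ by order $H$. By (2), a good policy yields good estimates of most biases. Under a uniform prior, a two-point argument applies at every scale. The same prior is therefore hard after every number of episodes, and summing over episodes gives the logarithm.

## 5 Application: Outcome rewards and bandits

In fine-tuning it is common to receive a single reward in $[0,1]$ at the last stage. Our upper bounds use the reward ranges only through $B_h$, the sum of the scaled ranges from stage $h$ on, and through $\beta=B_1$. The lower bound needs in addition that $B_{h+1}\ge\beta/4$ for $h\le\lfloor H/2\rfloor+1$. The proofs therefore apply with $B_h=\beta=\eta$ for all $h\le H$.

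**Corollary 2.** Suppose that the only reward is paid at stage $H$. If $S,H\ge4$, $A\ge2$ and $K\ge((1+\eta^2)HSA)^{1.01}$, then the minimax regret is of order $\eta HSA\ln K$.

For $H=1$, Theorem 1 gives regret $O(\eta SA\ln K)$ for contextual bandits with $S$ contexts. For $S=1$, this matches the lower bound of [8] for large $K$.

## A Proof of Theorems 1 and 2

### A.1 Reduction to Theorem 4

*Proof of Theorem 1.* Let $T$ be the number of rounds begun within $K$ episodes. Then $\rho^{T-2}\le K$, so $T\lesssim B\ln K$. The first behavior policy is $\mu$, so $\Gamma_1\le\beta^2/8$ by (3). Apply Theorem 4 and Lemma 2 with $w_t=\rho^{t-1}$. Since $k_t\le2N\rho^{t-1}$,
$$\sum_{t\le T}3k_t\,\mathbb E\Gamma_t\lesssim N\beta^2\Big(1+\frac{T+L}B\Big)\lesssim N\beta^2\ln K.$$
Gaps are nonnegative, so this bounds the scaled regret before an abort. An abort has probability at most $N/K$ and costs at most $K\beta^2/8$. Dividing by $\eta$ gives the theorem. ∎

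*Proof of Theorem 2.* If $\eta\epsilon\ge\beta^2/B$, then $\mu$ is $\epsilon$-optimal by (3). Otherwise take $L=\lceil\log_2(8N)\rceil$. For a large constant $C_1$, let $T$ be the least integer with
$$B\rho^T\ge C_1\beta^2(1+L/B)/(\eta\epsilon).$$
In particular $\rho^T\ge2$. Run $T$ rounds, which takes $O(NB\rho^T)$ episodes. This is the claimed number.

Draw $t\le T$ with probability proportional to $w_t=\rho^{2(t-1)}$, and return the behavior policy of plan $t+1$. We have $\sum_{t\le T} w_t\asymp B\rho^{2T}$ and $\sum_{t\le T}\rho^{t-1}\lesssim B\rho^T$. By Theorem 4 and Lemma 2, the expected gap in the ideal run is
$$O\Big(\frac{\beta^2(1+L/B)}{B\rho^T}\Big),$$
which is at most $\eta\epsilon/8$ for large $C_1$. By Markov's inequality and Lemma 1, the failure probability is at most $1/8+1/8$. ∎

### A.2 Analysis of one round

Fix $t$. Let $\mathbb E_t$ condition on all earlier rounds and on the counting episodes of round $t$. Write $n=n_{t+1}$ and $\gamma(x)=n(x)/(n(x)+1)$.

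Taking logarithms in the definition of $\pi_{t+1}$ shows that, for every $\nu\ll\mu(\cdot|y)$,
$$W(y)=\sum_a\nu(a)\hat Q(y,a)-\mathrm{KL}(\nu\|\mu)-\lambda\,\mathrm{KL}(\nu\|\pi_t)+(1+\lambda)\,\mathrm{KL}(\nu\|\pi_{t+1}).\tag{4}$$
The choice $\nu=\pi_{t+1}$ gives $W(y)\le\max_a\hat Q(y,a)$. By backward induction, at stage $h$ the quantities $R+\hat V(Y)$, $\hat Q$ and $\hat V$ lie in $[-4B,B_h]$. In Case II we have $W=\ln\sum_a\mu e^{\hat Q}$, so they lie in $[0,B_h]$ and $Z_{t+1}$ is empty.

We decompose
$$\hat Q(x)=(1-\gamma(x))B_h+\gamma(x)P_x[R+\hat V(Y)]+\xi(x).\tag{5}$$
The values of $\hat V$ at stage $h+1$ depend only on the entries read at stages after $h$. Given those entries, $(n(x)+1)\xi(x)$ is a sum of $n(x)$ independent centered variables. Each has range at most $5B$ in Case I and at most $\beta$ in Case II.

**Case I.** We have $\pi_t\propto\mu e^{F_t}$, where $F_1=0$ and $F_{t+1}=(\lambda F_t+\hat Q)/(1+\lambda)$. Hence $F_t\in[-4B,B]$ and $|F_{t+1}-F_t|\le1/4$. It follows that
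$$c_t(y):=\mathrm{KL}_y(\pi_t\|\mu)\le5B,\qquad \pi_t\le2\pi_{t+1}.\tag{6}$$
In particular, the switching probabilities in Definition 1 are below one.

Follow $\pi_t$ and stop at the first alarm of plan $t$. Let $\alpha_t$ be the probability of an alarm. Let $I_t$ be the expected sum of rewards minus penalties. Here an action that raises an alarm of type 2 pays its penalty and earns no reward. Put $G_t=\langle V^*\rangle-I_t$. The cautious policy has value at least $I_t$, so $G_t\ge0$.

After the alarm, each action that the exploring policy draws from $\pi_t$ is preceded by a switching coin. The penalty of that action is $80B$ times the switching probability of the coin. The expected sum of these penalties is thus at most $80B$ times the probability of a switch, which is at most $\alpha_t$. Therefore
$$\Gamma_t\le G_t+80B\alpha_t.\tag{7}$$

Now follow $\pi_{t+1}$ until the first alarm of plan $t+1$. Let $d(x)$ be the probability of drawing row $x$. Let $p_1$ and $p_2$ be the probabilities of ending with an alarm of type 1 and type 2, so that $p_1+p_2=\alpha_{t+1}$. Define
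$$\kappa=\sum_{y,a}d(y,a)\,\mathrm{KL}_y(\pi_{t+1}\|\pi_t),\qquad D_t=\mathbb E_{\pi^*}\sum_h\mathrm{KL}_{y_h}(\pi^*\|\pi_t).$$
We use three lemmas.

**Lemma 3 (Optimism).** $\ \mathbb E_t\langle\hat V\rangle\ge\langle V^*\rangle-\lambda D_t+(1+\lambda)\,\mathbb E_tD_{t+1}$.

**Lemma 4 (Noise).** $\ \mathbb E_t\sum_xd(x)\xi(x)\le\mathbb E_t\big[5B\kappa+3B(p_1+p_2)\big]$.

**Lemma 5 (Coverage).** $\ p_2\le2\kappa+2u_t+G_{t+1}/(40B)+\alpha_t/20$.

**Case II.** Here one lemma is enough.

**Lemma 6 (Contraction).** $\ \mathbb E_t\Gamma_{t+1}\le24\beta^2(u_t+\Gamma_t)$.

### A.3 Proof of Theorem 4

*Case I.* Unroll $\hat V$ using (5) and (4) with $\nu=\pi_{t+1}$. Recall that $\hat V=-4B$ on $Z_{t+1}$. This gives
$$\langle\hat V\rangle\le I_{t+1}-\lambda\kappa-4Bp_1+Bp_2+\sum_xd(x)\xi(x).$$
Since $\lambda=20B$, Lemma 4 and then Lemma 5 yield
$$\begin{aligned}\langle V^*\rangle-\mathbb E_t\langle\hat V\rangle&\ge\mathbb E_t\big[G_{t+1}+B\alpha_{t+1}+15B\kappa-5Bp_2\big]\\&\ge\mathbb E_t\big[\tfrac78G_{t+1}+B\alpha_{t+1}\big]-\tfrac14B\alpha_t-10Bu_t.\end{aligned}$$
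Put $e_t=\mathbb E[G_t+B\alpha_t]$. By Lemma 3,
$$\tfrac78e_{t+1}-\tfrac14e_t\le\lambda\,\mathbb ED_t-(1+\lambda)\,\mathbb ED_{t+1}+10B\,\mathbb Eu_t.$$

Multiply by $w_t$ and sum over $t\le T$. Both choices of weights satisfy $\lambda w_{t+1}\le(1+\lambda)w_t$. Hence the terms in $D_t$ add up to at most $\lambda D_1$, and the left side is at least $\frac12\sum_{t\le T} w_te_{t+1}-\frac14e_1$. We have $e_1\le2B$. Also $D_1\le B$, because $D_1$ is the expected penalty of $\pi^*$ and $V^*\ge0$. Thus
$$\sum_{t\le T}w_te_{t+1}\le41B^2+20B\sum_{t\le T}w_t\,\mathbb Eu_t.$$
The claim follows from (7) and $B\le14\beta$.

*Case II.* Here $B=1$, $24\beta^2\le1/8$ and $w_{t+1}\le4w_t$. Summing Lemma 6 with weights $w_t$ gives
$$\frac12\sum_{t\le T}w_t\,\mathbb E\Gamma_{t+1}\le\frac{\Gamma_1}8+24\beta^2\sum_{t\le T}w_t\,\mathbb Eu_t.$$
Since $\Gamma_1\le\beta^2/8$, the claim follows. ∎

## B Proof of Theorem 3

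### B.1 Construction of the prior

Let $\mu$ be uniform and $H'=\lfloor H/2\rfloor$. There is a waiting state, a good state, a bad state, and $S-3$ decision states. The good and bad states are absorbing. The good state pays the maximal reward, and all other rewards are zero.

Episodes start in the waiting state. At stage $h\le H'$, whatever the action, the process leaves it with probability $1/(H'-h+1)$ for a uniformly chosen decision state. Each episode thus visits exactly one of $H'(S-3)$ *decision positions*, uniformly at random. At their stages, $B_{h+1}\ge\beta/4$.

Group the actions at each decision position into pairs. There are $M=H'(S-3)\lfloor A/2\rfloor\asymp N$ pairs. The two actions of pair $i$ lead to the good state with probabilities $\frac12\pm\theta_i/B_{h+1}$, and to the bad state otherwise. An unpaired action uses probability $\frac12$.

Under the prior, the $\theta_i$ are independent and uniform on $[-\theta_0,\theta_0]$, where $\theta_0=\min\{1,\beta\}/16$. All these transition probabilities lie in $[\frac14,\frac34]$. The optimal policy gives the actions of pair $i$ probabilities $\pi^*_\pm\propto e^{\pm\theta_i}$, each at least $e^{-1/8}/A$.

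### B.2 Reduction to estimation

Fix a policy and a pair $i$. Let $\nu_\pm$ be the probabilities of its two actions, given arrival at their position. They do not depend on $\theta$, since the earlier transitions and rewards do not.

The vector $v=(\sqrt{\pi_+^*},\sqrt{\pi_-^*})$ has $|v|^2\ge1/A$. Its angle is $\varphi(\theta_i)=\arctan e^{-\theta_i}$, and $|\varphi'|\ge1/3$ on $[-\theta_0,\theta_0]$. Let $\hat\varphi\in[0,\pi/2]$ be the angle of $(\sqrt{\nu_+},\sqrt{\nu_-})$, taken to be zero if that vector vanishes. Let $\hat\theta_i\in[-\theta_0,\theta_0]$ minimize $|\varphi(\hat\theta_i)-\hat\varphi|$. The distance between the two vectors is at least
$$|v|\sin|\hat\varphi-\varphi(\theta_i)|\ge\frac{|\hat\theta_i-\theta_i|}{5\sqrt A}.$$
By (2), convexity of KL and Lemma 7(b),
$$\mathrm{gap}\ge\frac1{75M}\sum_{i=1}^M(\hat\theta_i-\theta_i)^2.\tag{8}$$

### B.3 The estimation bound

Suppose the policy is chosen after $k\ge0$ episodes. Put
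$$m=1+\big\lfloor35\theta_0\sqrt{k/M}/\beta\big\rfloor,\qquad \Delta=\theta_0/(2m).$$
Split $[-\theta_0,\theta_0]$ into $m$ blocks of length $4\Delta$. Match each point in the left half of a block with the point $2\Delta$ to its right. A uniform $\theta_i$ is obtained by drawing a matched couple and then a fair coin.

Fix the couple and all other coordinates. Every estimate is at distance at least $\Delta$ from one of the two points. Hence $|\hat\theta_i-\theta_i|\ge\Delta$ with probability at least $(1-\mathrm{TV})/2$, where TV is the total variation distance between the two laws of the data.

One play of pair $i$ contributes KL divergence at most $\frac{16}3(8\Delta/\beta)^2$, in either direction. Let $\bar n_i$ be the expected number of such plays, averaged over the coin. The chain rule and Pinsker's inequality give $\mathrm{TV}\le14\Delta\sqrt{\bar n_i}/\beta$. There are at most $k$ plays in total. By Jensen's inequality, the average of TV over $i$ and the prior is at most $14\Delta\sqrt{k/M}/\beta\le1/5$.

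The fraction of indices with $|\hat\theta_i-\theta_i|\ge\Delta$ therefore has mean at least $2/5$. It is at least $1/10$ with probability at least $1/3$. On that event, (8) gives
$$\mathrm{gap}\ge\frac{\Delta^2}{750}\gtrsim\frac1{\theta_0^{-2}+k/(M\beta^2)}\gtrsim\frac{\beta^2N}{K_0+k}.\tag{9}$$

The prior does not depend on $k$. Summing expectations over $k=0,\dots,K-1$ and dividing by $\eta$ proves the regret bound.

Since $1/3>1/4$, (9) also shows that $K_0+K^*(\epsilon)\gtrsim\beta^2N/(\eta\epsilon)$. If $\epsilon\le c\min\{1/\eta,\eta H^2\}$, then $K_0\le2c\beta^2N/(\eta\epsilon)$. For small $c$ this term is absorbed, which proves the second claim. ∎

## C Auxiliary lemma

**Lemma 7.** Let $p,q,r$ be probability distributions.

(a) For bounded $f$, we have $\mathbb E_pf\le\mathrm{KL}(p\|q)+\ln\mathbb E_qe^f$. In particular, $p(E)\le\mathrm{KL}(p\|q)+2q(E)$ for every event $E$.

(b) We have $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(q\|p)$. In particular, $p(E)\le2q(E)+2\,\mathrm{KL}(q\|p)$.

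(c) If $p\le2q$, then $\mathrm{KL}(p\|r)\le2\,\mathrm{KL}(q\|r)+12\,\mathrm{KL}(q\|p)$.

*Proof.* Part (a) is the Donsker–Varadhan inequality, and its second claim is the case $f=\mathbf 1_E$. Part (b) is the standard bound on the Hellinger distance. For (c), the function $p'=2q-p$ is a distribution, and $q=(p+p')/2$. Hence
$$\mathrm{KL}(p\|r)+\mathrm{KL}(p'\|r)=2\,\mathrm{KL}(q\|r)+\mathrm{KL}(p\|q)+\mathrm{KL}(p'\|q).$$
Each of the last two terms is at most $\sum(p-q)^2/q\le(1+\sqrt2)^2\sum(\sqrt p-\sqrt q)^2$. Now apply (b). ∎

## D Proofs of main lemmas

### D.1 Proof of Lemma 1

Until an abort, step 3 removes exactly the entries that the ideal run reads. This proves the first claim.

Fix $x$. Let $M_t$ and $M_t'$ be its numbers of counting and sampling visits through round $t$ of the actual run, frozen after an abort. The total demand on its queue is $(M_t-L)_+$, so a shortage requires $M_t-M_t'>L$.

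Given the past, the two increments are independent binomials with $k_t$ and $2k_t$ trials and a common parameter $b$. Since $(1+b)^{k_t}(1-b/2)^{2k_t}\le1$, the process $2^{M_t-M_t'}$ is a supermartingale. By Ville's inequality, it ever exceeds $2^L$ with probability at most $2^{-L}$. A union bound over rows finishes the proof. ∎

### D.2 Proof of Lemma 2

Condition on the earlier rounds and fix $x$. Suppose that $j$ counting visits to $x$ remain to be ignored. The number of new counting visits is $m\sim\mathrm{Bin}(k_t,b)$, where $b=b_t(x)$. Let $m'\sim\mathrm{Bin}(k_t-1,b)$ and $f(m)=1/((m-j)_++1)$. Since $f$ is nonincreasing,
$$k_tb\,\mathbb Ef(m)\le k_tb\,\mathbb Ef(m')=\mathbb E[mf(m-1)]\le1+\mathbb E\min\{m,j\}.$$
Summing over $x$ gives $k_t\,\mathbb Eu_t\le N+\mathbb E\ell_t$, where $\ell_t$ is the number of visits ignored in round $t$. Finally, $k_t\ge N\rho^{t-1}$ and $\sum_t\ell_t\le NL$. ∎

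### D.3 Proof of Lemma 3

Put $v=\mathbb E_t\hat V$. In (5), the noise has mean zero and $B_h\ge P_x[R+\hat V(Y)]$. Hence $\mathbb E_t\hat Q(x)\ge P_x[R+v(Y)]$. Apply (4) with $\nu=\pi^*$, and use $\hat V\ge W$:
$$v(y)\ge\sum_a\pi^*(a|y)P_{y,a}[R+v(Y)]-\mathrm{KL}_y(\pi^*\|\mu)-\lambda\,\mathrm{KL}_y(\pi^*\|\pi_t)+(1+\lambda)\,\mathbb E_t\mathrm{KL}_y(\pi^*\|\pi_{t+1}).$$
Sum this inequality along a trajectory of $\pi^*$ and take the expectation. ∎

### D.4 Proof of Lemma 4

Both $\pi_{t+1}$ and the stopping set $Z_{t+1}$ depend on the noise. We bound the best possible choice of the two. Put $\zeta=\xi/(5B)$. Define $U=3/5$ at stage $H+1$ and, going backward,
$$U(x)=\zeta(x)+\gamma(x)P_x[U(Y)],\qquad U(y)=\max\Big\{0,\ \ln\sum_a\pi_t(a|y)e^{U(y,a)}\Big\}.$$
On $Z_{t+1}$ we use $U(y)\ge0$. Elsewhere, Lemma 7(a) gives
$$U(y)\ge\sum_a\pi_{t+1}(a|y)U(y,a)-\mathrm{KL}_y(\pi_{t+1}\|\pi_t).$$
Unrolling these inequalities,
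$$\langle U\rangle\ge\sum_xd(x)\zeta(x)-\kappa+\tfrac35(1-p_1-p_2).$$
It remains to prove $\mathbb E_tU(y)\le3/5$. By Jensen's inequality, this follows from
$$\mathbb E_t\cosh U(y)\le\cosh(3/5),\tag{10}$$
which we prove by backward induction.

Fix a row $x$ and write $\gamma=\gamma(x)$. Given the entries at later stages, Hoeffding's lemma bounds the means of $e^{\pm\zeta(x)}$ by $e^{(1-\gamma)/8}$. The conditional mean of $\cosh U(x)$ is therefore at most
$$e^{(1-\gamma)/8}\cosh\big(\gamma P_x[U(Y)]\big)\le e^{(1-\gamma)/8}\big(P_x[\cosh U(Y)]\big)^\gamma.$$
This step uses the convexity of $\ln\cosh$ and of $\cosh$. Now take $\mathbb E_t$. The concavity of $z^\gamma$, the induction hypothesis and $e^{1/8}<\cosh(3/5)$ give $\mathbb E_t\cosh U(x)\le\cosh(3/5)$.

For a position $y$, let $z=\sum_a\pi_t(a|y)e^{U(y,a)}$. Jensen's inequality gives $1/z\le\sum_a\pi_t(a|y)e^{-U(y,a)}$. Hence
$$\cosh U(y)\le\tfrac12(z+1/z)\le\sum_a\pi_t(a|y)\cosh U(y,a),$$
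and (10) follows. ∎

### D.5 Proof of Lemma 5

Fix both plans. Call the alarms of plan $t$ *old* and those of plan $t+1$ *new*. Run a fresh trajectory that ends at the first new alarm. Along the way, record the old alarms and the switch of the old exploring policy, without acting on them. At each position the order of events is:

1. Check for a new alarm of type 1, then for an old one.
2. If an old alarm has been recorded and a switch has not, record a switch with probability $c_t(y)/(80B)$.
3. Draw the action.
4. Toss the new coin of type 2, then the old one, and move.

Let $\mathbb P'$ and $\mathbb P$ be the laws of this experiment when actions are drawn from $\pi_{t+1}$ and $\pi_t$, respectively. By the chain rule, $\mathrm{KL}(\mathbb P'\|\mathbb P)=\kappa$. Define three events.

- $E_1$: the run ends with a new alarm of type 2, and no switch is recorded.
- $E_2$: a switch is recorded.
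- $E_3$: an old alarm is recorded.

Then $p_2\le\mathbb P'(E_1)+\mathbb P'(E_2)$. Under $\mathbb P$, the trajectory follows the old exploring policy until a switch is recorded. Hence $\mathbb P(E_1)\le u_t$ and $\mathbb P(E_3)\le\alpha_t$. By Lemma 7(a),
$$\mathbb P'(E_1)\le\kappa+2u_t,\qquad \mathbb P'(E_3)\le\kappa+2\alpha_t.$$

Let $X$ be the expected sum, under $\mathbb P'$, of $c_{t+1}(y)$ over the actions drawn after the first old alarm. By (6) and Lemma 7(c),
$$\mathbb P'(E_2)\le\frac{2X+12\kappa}{80B}.$$
Consider the policy that follows $\pi_{t+1}$ until the first alarm of either plan, and $\mu$ afterwards. Compared with $I_{t+1}$, it saves the penalties $X$ and loses at most $B\,\mathbb P'(E_3)$ in reward. Its value is at most $\langle V^*\rangle$, so
$$X\le G_{t+1}+B\,\mathbb P'(E_3).$$
Combining these bounds gives
$$p_2\le\kappa+2u_t+\frac{2G_{t+1}+2B(\kappa+2\alpha_t)+12\kappa}{80B}.$$
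Since $B\ge1$, the lemma follows. ∎

### D.6 Proof of Lemma 6

In Case II all alarms have type 2. Stop a trajectory at the first alarm of plan $t+1$. Let $\mathbb P'$ and $\mathbb P^*$ be its laws under $\pi_{t+1}$ and $\pi^*$, with alarm probabilities $p'$ and $p^*$. The law $\mathbb P^*$ depends only on the counts, so it is fixed under $\mathbb E_t$. In this proof, put $\kappa=\mathrm{KL}(\mathbb P'\|\mathbb P^*)$. By (2), (3) and Lemma 7(a),
$$\Gamma_{t+1}\le\kappa+\beta^2p'/8,\qquad p'\le\kappa+2p^*.\tag{11}$$

Let $\delta(x)=\hat Q(x)-Q^*(x)$ and $\delta(y)=\hat V(y)-V^*(y)$. By (5),
$$\delta(x)=(1-\gamma(x))(B_h-Q^*(x))+\gamma(x)P_x[\delta(Y)]+\xi(x).$$
Since $\pi_{t+1}\propto\pi^*e^{\delta}$ and $\delta(y)=\ln\sum_a\pi^*(a|y)e^{\delta(y,a)}$, we also have
$$\delta(y)=\sum_a\pi_{t+1}(a|y)\delta(y,a)-\mathrm{KL}_y(\pi_{t+1}\|\pi^*)\ge\sum_a\pi^*(a|y)\delta(y,a).$$
On a stopped trajectory, let $\Xi$ be the sum of $\xi(x)$ over the rows drawn. Let $z=B_h-Q^*(x)$ if it ends with an alarm at $x$, and $z=0$ otherwise. Then $0\le z\le\beta$. Unrolling the last two displays under both policies gives
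$$\kappa\le(\mathbb E'-\mathbb E^*)[\Xi+z].\tag{12}$$

Let $v$ be the sum of $1/(n(x)+1)$ over the rows drawn, so that $\mathbb E'v=p'$. For a fixed trajectory, integrate out the entries of stage 1, then those of stage 2, and so on. Hoeffding's lemma gives $\mathbb E_te^{4\Xi-2\beta^2v}\le1$. Also $\mathbb E_t\mathbb E^*\Xi=0$. By Lemma 7(a) and Jensen's inequality,
$$4\,\mathbb E_t(\mathbb E'-\mathbb E^*)\Xi\le\mathbb E_t[\kappa+2\beta^2p'].$$
Since $4z\le1$, Lemma 7(a) also gives
$$4(\mathbb E'-\mathbb E^*)z\le\kappa+\mathbb E^*[e^{4z}-1-4z]\le\kappa+16\beta^2p^*.$$
Insert both bounds into (12) and use (11). This yields $(2-2\beta^2)\,\mathbb E_t\kappa\le20\beta^2p^*$. Hence $\mathbb E_t\kappa\le11\beta^2p^*$ and $\mathbb E_t\Gamma_{t+1}\le12\beta^2p^*$.

Finally, toss the alarm coins of plan $t+1$ along a full trajectory of the behavior policy of plan $t$. Some coin raises an alarm with probability at most $u_t$. By (2) and data processing, the KL divergence of this trajectory law from that of $\pi^*$ is at most $\Gamma_t$. Lemma 7(b) gives $p^*\le2u_t+2\Gamma_t$, which completes the proof. ∎
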